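\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B_\kappa}
\newcommand{\M}{\mathsf M}
\newcommand{\NM}{\mathsf{NM}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Exact Exponential Cost of Long Time Horizons for BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the number of payoff evaluations needed to solve a high dimensional backward stochastic differential equation (BSDE) grows with the horizon $T$. Fix any convex Lipschitz driver $f(z)$ and an accuracy, and let the terminal function be bounded and Lipschitz. Then the optimal number of evaluations of the payoff and its gradient, uniformly in the dimension, is $\exp(\chi(f)^2T/2+o(T))$, where $\chi(f)$ is an explicit slope of $f$ at the origin. The rate is $\kappa^2/2$ for the no-good-deal driver $\kappa|z|$, and it is zero for smooth drivers. For path-dependent payoffs and for nonconvex drivers we prove dimension-free bounds with the sharp leading term $\kappa^2T/2$, in explicit ranges of accuracy. For the no-good-deal driver the optimal rate is attained by an algorithm that only simulates paths, sorts payoffs and takes weighted averages.
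\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The deep signature FBSDE algorithm of Feng, Luo and Zhang \cite{FLZ} simulates paths on a fine grid, groups the fine steps into a few segments, and trains a recurrent network on the signatures of the segments. One of its aims is to lift a restriction of the deep BSDE method \cite{EHJ}, which works well only when the horizon or the Lipschitz constant of the driver is small. The long horizon experiment in \cite{FLZ} uses five segments and a driver that does not depend on $Z$. This leaves two questions. How few segments suffice for a nonlinear equation on a long horizon? And how many paths are needed, whatever the method?

We study these questions for the equation
\begin{equation}\label{bsde}
Y_t=g(W)+\int_t^T f(Z_s)\,ds-\int_t^T Z_s\cdot dW_s,
\end{equation}
where $W$ is a Brownian motion in $\R^d$ and $f$ is $\kappa$-Lipschitz for the Euclidean norm. It corresponds to the viscous Hamilton--Jacobi equation $\partial_tu+\frac12\Delta u+f(\nabla u)=0$, or to its path-dependent version.

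There is a natural benchmark. A drift of size $\kappa$ has relative entropy $\kappa^2T/2$ with respect to Wiener measure. Reweighting Brownian paths to \emph{one known} drift therefore takes about $e^{\kappa^2T/2}$ samples \cite{CD}. Equation \eqref{bsde} asks for much more, since it optimizes over all adapted drifts in $\R^d$. Nested simulation loses a factor at every time step, and estimating all drifts at once normally makes this factor grow with $d$.

\paragraph{Our work.}
We show that neither loss need affect the exponential rate, and we compute the rate for each convex driver. Let $f:\ell^2\to\R$ be convex and Lipschitz, and use its restriction to $\R^d$ in dimension $d$. Define its \emph{essential slope}
\begin{equation}\label{chi}
\chi(f)=\inf_{j\ge1,\ t>0}\ \sup\Big\{\frac{f(z)-f(0)}{t}:\ |z|\le t,\ z_1=\dots=z_j=0\Big\}.
\end{equation}
Let $N_d(T)$ be the least number of queries to a bounded Lipschitz terminal function and its gradient with which a randomized algorithm can find $Y_0$ to a fixed accuracy. Theorem \ref{thm:M} states that
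\[
\lim_{T\to\infty}\frac1T\log\sup_d N_d(T)=\frac{\chi(f)^2}{2}.
\]
Thus the horizon is exponentially expensive exactly when the driver has a corner at the origin that cannot be removed by discarding finitely many directions. Theorem \ref{thm:NM} gives non-asymptotic bounds for path-dependent payoffs and arbitrary Lipschitz drivers. The upper bounds do not depend on the dimension or on the monitoring frequency.

The upper bounds are the main work, and they rest on three observations.
\begin{enumerate}
\item For a convex driver, $O(\kappa\sqrt T)$ segments suffice, whereas the Euler rule of \cite{FLZ} needs order $\kappa^2T$. A polynomial loss on each segment is then negligible on the exponential scale.
\item Sampled gradients of the payoff round all drifts in $\R^d$ to a finite list whose size does not depend on $d$. The rounding is valid outside an event so rare that no admissible drift can make it likely.
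\item For $f=\kappa|z|$, Gaussian isoperimetry replaces the optimization over drifts by a weighted average of order statistics.
\end{enumerate}

\paragraph{Related works.}
Error estimates for signature schemes appear in \cite{FLZ,BFZ}, and for path-dependent Picard schemes in \cite{JP}. They treat the horizon as a constant. Branching methods \cite{HOTTW} require a short horizon or a small nonlinearity. For fixed $T$, multilevel Picard methods solve gradient-dependent equations at a cost polynomial in $d$ and $1/\eps$ under coordinatewise Lipschitz conditions \cite{HJK,NNW}. They suffer from the curse of dimensionality for a certain Hamilton--Jacobi--Bellman equation \cite{HN}. See also the recent preprint \cite{PT} on polynomial tractability. Our bounds are much weaker than these in $\eps$, and sharp in $T$. To our knowledge, the optimal exponential rate in $T$ was not known even for $f=\kappa|z|$.

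We borrow several ideas. Random trees and likelihood weights for dynamic programming go back to \cite{BG,Rust,KMN}, and \cite{KMN} contains a lower bound exponential in the horizon for Markov decision processes. Piecewise constant controls are studied in \cite{Kry}. Our rounding lemma is the perceptron argument \cite{Nov} combined with the covering and margin arguments of \cite{TZ,SBWA}. Reducing dimension with sampled gradients is the idea behind active subspaces \cite{Con}. For nonconvex drivers we use the game representation of \cite{ES}, a guide process as in \cite{KS}, and the pathwise Doob inequality of \cite{ABPST}. The weighted order statistics estimate Wang's transform \cite{Wang}; small step limits of iterated risk measures are studied in \cite{Sta}. The lower bound hides a random direction, in the tradition of \cite{NY}.

\section{Algorithms}

\subsection{Setting and cost}
Write $|\cdot|$ for the Euclidean norm, $\|\omega\|=\sup_t|\omega_t|$ for continuous paths starting at $0$, and $\Ball=\{a\in\R^d:|a|\le\kappa\}$. The letters $c,C$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function.

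\begin{assumption}\label{ass}
Let $\kappa,L>0$. The driver $f$ is $\kappa$-Lipschitz, and the payoff belongs to one of two classes.
\begin{itemize}
\item[$(\M)$] $g(\omega)=g_0(\omega_T)$, where $g_0$ is $L$-Lipschitz and $|g_0|\le1$.
\item[$(\NM)$] $|g(\omega)-g(\omega')|\le L\|\omega-\omega'\|$ for all $\omega,\omega'$.
\end{itemize}
\end{assumption}

Assumption \ref{ass} is in force throughout. We normalize $f(0)=0$, which shifts $Y_0$ by a known constant. Concave drivers reduce to convex ones on replacing $(f,g)$ by $(-f(-\,\cdot),-g)$. In the class $(\NM)$ one can absorb into $g$ a Lipschitz running payoff, and a forward equation with Lipschitz drift and constant diffusion coefficient. The constant $L$ may then depend on $T$.

\begin{defn}
A \emph{query} consists of a path $\omega$ and a scalar path $\psi$. It returns $g(\omega)$ and the gradient at $0$ of $\R^d\ni y\mapsto g(\omega+y\psi)$, or the zero vector if this gradient does not exist. An algorithm knows $f$, may be randomized and adaptive, and may compute freely between queries. We write $N_d^{\M}(f,T,\eps)$ for the least $N$ such that some algorithm with at most $N$ queries returns $Y_0$ within $\eps$, with probability at least $2/3$, for every $g$ in $(\M)$. We define $N^{\NM}_d(f,T,\eps)$ in the same way.
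\end{defn}

Gradients can be replaced by function values at the price of a factor polynomial in $d$; see Remark \ref{rem:values}.

\subsection{Main algorithms}
Cut $[0,T]$ into $k$ segments at $0=u_0<\dots<u_k=T$, and put $\delta_i=u_{i+1}-u_i$. (In \cite{FLZ} the number of segments is called $\tilde n$.) Let $Q_{i,a}$ be the law of Brownian motion with constant drift $a$ on $[0,\delta_i]$. For a path $\omega$ on $[0,u_i]$, let $\omega\oplus\xi$ be its continuation by the increments of $\xi$. We consider recursions
\begin{equation}\label{dp}
V_k=g,\qquad F_i(\omega,a)=\int V_{i+1}(\omega\oplus\xi)\,Q_{i,a}(d\xi),\qquad V_i(\omega)=H_i\big(F_i(\omega,\cdot)\big).
\end{equation}
Here $H_i$ acts on bounded functions on a nonempty compact convex set $A_i\subset\Ball$, and
\begin{equation}\label{nonexp}
|H_i(F)-H_i(F')|\le\sup_{A_i}|F-F'|.
\end{equation}
By induction, each $V_i$ is $L$-Lipschitz. We use two rules:
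\begin{align}
H_i(F)&=\sup_{a\in A_i}\big\{F(a)-\delta_if^*(a)\big\} &&\text{for convex } f,\label{HC}\\
H_i(F)&=\sup_{p\in\R^d}\ \inf_{a\in A_i}\big\{F(a)+\delta_i(f(p)-p\cdot a)\big\}&&\text{for general } f.\label{HG}
\end{align}
Here $f^*(a)=\sup_{z\in\R^d}(a\cdot z-f(z))$, and $A_i=\Ball$ unless we say otherwise. For measurability, the extrema may be taken over fixed countable sets that give the same values for continuous $F$.

\begin{prop}[Segment error]\label{prop:seg}\leavevmode
\begin{enumerate}
\item[(a)] Let $f$ be convex, $g$ in $(\M)$, $\delta_i$ proportional to $(k-i)^2$, and $k\ge15\kappa\sqrt T$. Then rule \eqref{HC} gives
\[0\le Y_0-V_0\le 90\kappa\sqrt T/k+6L\kappa T/k^3.\]
\item[(b)] Let $f$ be convex, $g$ in $(\NM)$ and $\delta_i=T/k$. Then rule \eqref{HC} gives $0\le Y_0-V_0\le2L\kappa T/k$.
\item[(c)] Let $g$ be in $(\NM)$ and $\delta_i=T/k$. Then rule \eqref{HG} gives $|Y_0-V_0|\le5L\kappa T/\sqrt k$.
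\end{enumerate}
\end{prop}

We now estimate $V_0$ to accuracy $\eps$. Suppose that each $A_i$ is covered by $m$ closed balls of radius $\lambda_i\in(0,\kappa]$ with centres $c_{i,1},\dots,c_{i,m}$, not necessarily distinct. The choice $m=1$, $c_{i,1}=0$, $\lambda_i=\kappa$ is always available. With a small absolute constant $c_0$, put
\begin{equation}\label{par}
\begin{gathered}
\Lambda=2+k+\log m+\kappa\sqrt T+L\sqrt T/\eps,\qquad \theta=c_0\Lambda^{-2},\qquad R=2\sqrt{\log(1/\theta)},\\
s_i=\lambda_i\sqrt{\delta_i},\qquad K_i=\big\lceil m\theta^{-6}e^{(s_i+R)^2/2}\big\rceil,\qquad n_i=K_iK_{i+1}\cdots K_{k-1}.
\end{gathered}
\end{equation}
Note that $e^{-R^2/2}=\theta^2$. The sampling laws and the truncated weights are
\[
P_i=\frac1m\sum_{l=1}^mQ_{i,c_{i,l}},\qquad w_{i,a}=\min\Big\{\frac{dQ_{i,a}}{dP_i},M_i\Big\},\qquad M_i=me^{s_i^2/2+s_iR}.
\]
Let $\psi_i$ be the ramp that equals $0$ before $u_i$, equals $1$ after $u_{i+1}$, and is linear in between. Write $\nabla_ig(\omega)$ for the gradient returned by the query $(\omega,\psi_i)$. Then $|\nabla_ig|\le L$.

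\begin{algorithm}[ht]
\caption{The estimator $\widehat V_i(\omega)$ for a general driver.}\label{alg1}
\begin{algorithmic}[1]
\State If $i=k$, return $g(\omega)$.
\State Draw $n_i$ independent continuations $X^j$ of $\omega$ up to time $T$, each made of independent pieces with laws $P_i,\dots,P_{k-1}$. Query $q_j=\nabla_ig(X^j)/L$.
\State Define $\pi(a)$ for $a\in A_i$ as follows. Start with the projection $a'$ of $0$ on $A_i$. While $|q_j\cdot(a-a')|>\kappa\theta$ for some $j$, take the first such $j$ and replace $a'$ by the projection on $A_i$ of $a'+\kappa\theta\operatorname{sign}(q_j\cdot(a-a'))\,q_j$. Let $\pi(a)$ be the final $a'$.
\State Draw new independent pieces $\xi_1,\dots,\xi_{K_i}$ with law $P_i$. Compute $v_j=\widehat V_{i+1}(\omega\oplus\xi_j)$ by independent recursive calls.
\State Return $H_i(\widehat F)$, where $\widehat F(a)=\sum_jw_{i,\pi(a)}(\xi_j)v_j\big/\sum_jw_{i,\pi(a)}(\xi_j)$.
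\end{algorithmic}
\end{algorithm}

\begin{prop}[Sampling error]\label{prop:samp}
Algorithm \ref{alg1} satisfies $\PP(|\widehat V_0-V_0|\le\eps)\ge2/3$. Its number $N$ of queries satisfies
\begin{equation}\label{cost}
\log N\le\frac12\Big(\Big(\sum_i\lambda_i^2\delta_i\Big)^{1/2}+C\sqrt{k\log\Lambda}\Big)^2+k\log m .
\end{equation}
\end{prop}

For $f=\kappa|z|$ there is a much simpler estimator. Take $\delta_i=T/k$, $m=1$ and $\lambda_i=\kappa$ in \eqref{par}, and write $s,K$ for the common values of $s_i,K_i$.

\begin{algorithm}[ht]
\caption{The estimator $\widehat V_i(\omega)$ for the driver $\kappa|z|$.}\label{alg2}
\begin{algorithmic}[1]
\State If $i=k$, return $g(\omega)$.
\State Draw $K$ independent Brownian pieces $\xi_j$ and compute $v_j=\widehat V_{i+1}(\omega\oplus\xi_j)$ by independent recursive calls.
\State Sort the values as $v_{(1)}\le\dots\le v_{(K)}$.
\State Return $\sum_{j=1}^K\big[\Phi\big(\Phi^{-1}(\tfrac jK)-s\big)-\Phi\big(\Phi^{-1}(\tfrac{j-1}K)-s\big)\big]v_{(j)}$.
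\end{algorithmic}
\end{algorithm}

The main results are the following two theorems.

\begin{thm}[Markovian case]\label{thm:M}
Let $f:\ell^2\to\R$ be convex and Lipschitz. For every $L>0$ and $0<\eps\le1/3$,
\[
\lim_{T\to\infty}\frac1T\log\sup_{d\ge1}N_d^{\M}(f,T,\eps)=\frac{\chi(f)^2}2 .
\]
\end{thm}

\begin{thm}[Non-Markovian case]\label{thm:NM}\leavevmode
\begin{enumerate}
\item[(i)] Let $f:\R^d\to\R$ be $\kappa$-Lipschitz. Put $k=\lceil4L\kappa T/\eps\rceil$ if $f$ is convex or concave, and $k=\lceil(10L\kappa T/\eps)^2\rceil$ otherwise. For all $d,T,\eps$, with $\Lambda$ as in \eqref{par} for $m=1$,
\[
\log N_d^{\NM}(f,T,\eps)\le\tfrac12\big(\kappa\sqrt T+C\sqrt{k\log\Lambda}\big)^2 .
\]
For $f=\kappa|z|$ this bound is attained by Algorithm \ref{alg2}, which uses no gradients.
\item[(ii)] Let $f=\kappa|z|$ and $\kappa\sqrt T\ge2+3\eps/(L\sqrt T)$. Then
\[
\log N_d^{\NM}(f,T,\eps)\ge\frac12\Big(1-\frac{\kappa^2T}d\Big)\Big(\kappa\sqrt T-2-\frac{3\eps}{L\sqrt T}\Big)^2-\log30 .
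\]
If $\eps\le1/3$, the same bound holds for $N_d^{\M}$.
\item[(iii)] Let $f:\ell^2\to\R$ be convex, Lipschitz and positively homogeneous, and fix $L$. If $\eps_T/\log T\to\infty$ and $\eps_T/T\to0$, then
\[
\lim_{T\to\infty}\frac1T\log\sup_{d\ge1}N_d^{\NM}(f,T,\eps_T)=\frac{\chi(f)^2}2 .
\]
\end{enumerate}
\end{thm}

To read the accuracy ranges, note that in $(\NM)$ the payoff can have standard deviation $L\sqrt T$, and the driver can move the price by $L\kappa T$. Suppose that $d/(\kappa^2T)\to\infty$. By (i) and (ii), the worst-case number of queries is $\exp((1+o(1))\kappa^2T/2)$ in each of the following regimes:
\begin{itemize}
\item convex drivers, with $L,T,\eps$ fixed and $\kappa\to\infty$;
\item convex drivers, with $L,\kappa$ fixed, $T\to\infty$ and $\log T\ll\eps\ll T$;
\item all Lipschitz drivers, with $L,\kappa$ fixed, $T\to\infty$ and $\sqrt{T\log T}\ll\eps\ll T$.
\end{itemize}
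The propositions and theorems above are proved in Section \ref{sec:proofs}.

\section{Examples}

\subsection{Best ask price under a no-good-deal bound}
The ask price in \cite[Section 3.1]{FLZ} has the driver $\kappa|z|-ry$. By homogeneity, its initial value is $e^{-rT}$ times that for $f=\kappa|z|$, and $\chi(f)=\kappa$. The algorithm of \cite{FLZ} sees the payoff only on its simulated paths. So Theorem \ref{thm:NM}(ii) applies to it, for every signature order, network and optimizer. When $d\gg\kappa^2T$, it needs $\exp((1-o(1))\kappa^2T/2)$ paths in the worst case to find the undiscounted price.

Algorithm \ref{alg2} matches this rate. If the payoff reads the path at $n$ dates, as a discretely monitored lookback payoff does, the number $N$ of paths does not depend on $n$ or $d$. Simulation and sorting take $O(N(d(n+k)+\log N))$ operations. Hence the rate is also attained in arithmetic cost when $d$ and $n$ are subexponential in $\kappa^2T$.

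\subsection{Other drivers}
For ellipsoidal ambiguity, $f(z)=(\sum_j\sigma_j^2z_j^2)^{1/2}$ with a bounded sequence $\sigma_j\ge0$, formula \eqref{chi} gives $\chi(f)=\limsup_j\sigma_j$. Finitely many highly ambiguous factors therefore do not change the rate. If $f$ is Fr\'echet differentiable at $0$, then $\chi(f)=0$. For example, $\kappa\sqrt{\eta^2+|z|^2}$ has rate $0$ in Theorem \ref{thm:M} for every fixed $\eta>0$, and rate $\kappa^2/2$ for $\eta=0$.

\subsection{The Euler rule with few segments}
Proposition \ref{prop:seg}(a) needs only $O(\kappa\sqrt T)$ segments. This cannot be achieved with the Euler rule and the terminal loss of \cite{FLZ}, even when $Z$ is unrestricted and training is exact.

\begin{prop}
Let $d=1$, $f(z)=\kappa z$, $g(\omega)=\min\{1,(\omega_T-\kappa T/2)^+\}$ and $\delta=T/k$. Suppose that $y\in\R$ and a square integrable adapted sequence $(Z_i)$ minimize
\[
\E\Big|y+\sum_{i<k}Z_i(\Delta W_i-\kappa\delta)-g(W)\Big|^2,\qquad \Delta W_i=W_{(i+1)\delta}-W_{i\delta}.
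\]
If $k\le\kappa^2T/100$, then $|y|\le e^{-\kappa^2T/32}$. In contrast, $Y_0\to1$ as $T\to\infty$.
\end{prop}

\begin{proof}
Let $D=\prod_i(1+\kappa\Delta W_i)$. Since
\[
\frac{1+\kappa\Delta W_i}{1+\kappa^2\delta}=1+\frac{\kappa}{1+\kappa^2\delta}(\Delta W_i-\kappa\delta),
\]
the variable $D$ lies in the linear space over which we minimize. So the optimal residual is orthogonal to $D$. Also $\E D=1$ and $\E[DZ_i(\Delta W_i-\kappa\delta)]=0$. Hence $y=\E[Dg(W)]$, and
\[
|y|\le(1+\kappa^2T/k)^{k/2}e^{-\kappa^2T/16}\le101^{\kappa^2T/200}e^{-\kappa^2T/16}\le e^{-\kappa^2T/32}.
\]
By Girsanov's theorem, $Y_0=\E\min\{1,(W_T+\kappa T/2)^+\}\to1$.
\end{proof}

\section{Convergence analysis}\label{sec:proofs}
We use three standard facts.

First, for a progressive $\Ball$-valued process $\alpha$, let $\PP^\alpha$ be the Girsanov measure under which $B=W-\int_0^\cdot\alpha_sds$ is a Brownian motion. For convex $f$,
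\begin{equation}\label{control}
Y_0=\max_\alpha\E^\alpha\Big[g(W)-\int_0^Tf^*(\alpha_s)\,ds\Big],
\end{equation}
with the maximum attained at $\alpha_s\in\partial f(Z_s)$ \cite[Section 3]{EPQ}. Here $f^*\ge0$, $f^*=\infty$ outside $\Ball$, and $f^*(a^\circ)=0$ for a fixed $a^\circ\in\partial f(0)$.

Second, let $B$ be a Brownian motion on $[0,\delta]$ and let $\mathcal K$ be the unit ball of its Cameron--Martin space. Every $h\in\mathcal K$ has $\|h\|\le\sqrt\delta$, in any dimension. The isoperimetric inequality \cite{Bor} states that, for Borel sets $E$ and $t\ge0$,
\begin{equation}\label{iso}
\PP(B\in E+t\mathcal K)\ge\Phi\big(\Phi^{-1}(\PP(B\in E))+t\big).
\end{equation}
The companion concentration inequality gives $\PP(|v(B)-\E v(B)|>x)\le2e^{-x^2/(2\delta)}$ for every $1$-Lipschitz functional $v$.

Third, suppose that $\E|X|^l\le\frac12l!\,\sigma^2b^{l-2}$ for all integers $l\ge2$. By Bernstein's inequality \cite[Section 2.8]{BLM}, the average of $K$ independent copies of $X$ differs from $\E X$ by more than $x$ with probability at most $2\exp(-Kx^2/(2\sigma^2+2bx))$.

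\subsection{The sampling error}

\begin{lem}\label{lem:net}
Let $A\subset\Ball$ be nonempty, compact and convex. Let $q_1,\dots,q_n$ have norm at most $1$.
\begin{enumerate}
\item[(i)] For $a\in A$, the loop in line 3 of Algorithm \ref{alg1} stops. Its output lies in a subset $\mathcal N$ of $A$ with at most $(2n+1)^{\theta^{-2}}$ points, which depends neither on $a$ nor on the order of the $q_j$.
\item[(ii)] Let the $q_j$ be independent copies of a random vector $q$, and let $n\gamma\ge8$. Outside an event of probability at most $2(4n+1)^{\theta^{-2}}2^{-n\gamma/2}$, every $x\in\Ball$ satisfies
\[
\max_j|q_j\cdot x|\le\kappa\theta\quad\Longrightarrow\quad\PP(|q\cdot x|>3\kappa\theta)\le\gamma .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Projection on $A$ does not increase the distance to $a$. So initially $|a-a'|\le\kappa$, and each update lowers $|a-a'|^2$ by more than $2\kappa^2\theta^2-\kappa^2\theta^2$. There are at most $\theta^{-2}$ updates. Take for $\mathcal N$ all points reachable by at most that many updates, with arbitrary indices and signs.

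(ii) Suppose that the implication fails for some $x$. Draw an independent second sample $q_1',\dots,q_n'$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $n\gamma/2$ indices satisfy $|q_j'\cdot x|>3\kappa\theta$. Apply (i) to $\Ball$ and all $2n$ vectors. We obtain $x'\in\mathcal N$ such that $|q_j\cdot x'|\le2\kappa\theta$ for all $j$, while $|q_j'\cdot x'|>2\kappa\theta$ for at least $n\gamma/2$ indices.

Now exchange each pair $(q_j,q_j')$ independently with probability $1/2$. This changes neither the joint law nor $\mathcal N$. For a given $x'$, the pattern just described has probability at most $2^{-n\gamma/2}$. Summing over $\mathcal N$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:samp}]
By Brownian scaling, and after dividing all values by $L\sqrt T$, we may assume $T=L=1$. This replaces $\kappa$ by $\kappa\sqrt T$ and $\eps$ by $\eps/(L\sqrt T)$, and leaves the numbers in \eqref{par} unchanged.

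\emph{Step 1: the number of queries.} There are $n_0/n_i$ calls at level $i<k$, and each makes $n_i$ gradient queries. There are $n_0$ calls at level $k$. Hence $N=(k+1)n_0$. Put $\bar s_i=(\sum_{j\ge i}s_j^2)^{1/2}$. Since $\sum_j(s_j+R)^2\le(\bar s_0+R\sqrt k)^2$, we obtain \eqref{cost}. Also $\log(5N)\le2\Lambda^2+C\Lambda\log(1/\theta)$. For small $c_0$ this gives
\begin{equation}\label{small}
5N\le e^{1/\theta}.
\end{equation}
In Steps 2 and 3 we fix a call at level $i<k$ and condition on its argument $\omega$.

\emph{Step 2: rounding the drift.} Let $X$ be a continuation as in line 2, and let $q=\nabla_ig(X)$. Write $X$ as $\psi_i$ times its increment over segment $i$, plus a remainder. Given the remainder, this increment has a density. By Rademacher's theorem, the gradient therefore exists almost surely.

Put $\gamma=m^{-(k-i)}e^{-(\bar s_i+R)^2/2}$. Since $(\bar s_i+R)^2\le\sum_{j\ge i}(s_j+R)^2$, we have $n_i\gamma\ge\theta^{-6}$. Apply Lemma \ref{lem:net}(ii) to $x=(a-\pi(a))/2$, and use \eqref{small}. Outside an event of probability at most $2e^{\theta^{-3}}2^{-\theta^{-6}/2}$,
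\begin{equation}\label{margin}
\PP\big(|q\cdot(a-\pi(a))|>6\kappa\theta\big)\le\gamma\qquad\text{for all }a\in A_i,
\end{equation}
where the probability is over $q$ alone. We claim that \eqref{margin} implies
\begin{equation}\label{round}
|F_i(\omega,a)-F_i(\omega,\pi(a))|\le8\kappa\theta\delta_i\qquad\text{for all }a\in A_i .
\end{equation}

Let $p=1+\bar s_i/R$. For $a\in A_j$, choose a centre $c_{j,l}$ within distance $\lambda_j$ of $a$. H\"older's inequality and $Q_{j,c_{j,l}}\le mP_j$ give, for every $\varphi\ge0$,
\begin{equation}\label{holder}
\int\varphi\,dQ_{j,a}\le m^{1/p}e^{s_j^2/(2(p-1))}\|\varphi\|_{L^p(P_j)} .
\end{equation}
Fix $y\in\R^d$ and $\tau\ge0$. For $j>i$ and a path $\omega'$ on $[0,u_j]$, define
\[
\varphi_j(\omega')=\big(|V_j(\omega'+y\psi_i)-V_j(\omega')|-\tau\big)^+ .
\]
The ramp $\psi_i$ is constant after $u_{i+1}$. So \eqref{nonexp} gives, for $i<j<k$,
\[
\varphi_j(\omega')\le\sup_{a\in A_j}\int\varphi_{j+1}(\omega'\oplus\xi)\,Q_{j,a}(d\xi).
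\]
On segment $i$, adding $y/\delta_i$ to the drift adds $y\psi_i$ to the path. Using \eqref{holder} on each of the segments $i,\dots,k-1$, we get for all $a\in A_i$
\begin{equation}\label{shift}
|F_i(\omega,a+y/\delta_i)-F_i(\omega,a)|\le\tau+D\|\varphi_k(X)\|_p,\qquad D=m^{(k-i)/p}e^{\bar s_i^2/(2(p-1))}.
\end{equation}
Our choice of $p$ gives $D\gamma^{1/p}=e^{\bar s_iR/2-(\bar s_i+R)R/2}=\theta^2$.

The line segment from $a$ to $\pi(a)$ lies in $A_i$. Cut it into $l$ equal pieces, and apply \eqref{shift} to each piece with $y=\delta_i(\pi(a)-a)/l$ and $\tau=6\kappa\theta\delta_i/l$. Add the bounds and let $l\to\infty$. By dominated convergence and \eqref{margin},
\begin{align*}
|F_i(\omega,a)-F_i(\omega,\pi(a))|
&\le\delta_i\Big(6\kappa\theta+D\big\|\big(|q\cdot(a-\pi(a))|-6\kappa\theta\big)^+\big\|_p\Big)\\
&\le\delta_i(6\kappa\theta+2\kappa\theta^2).
\end{align*}
This proves \eqref{round}.

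\emph{Step 3: importance sampling on the list.} Condition also on the gradients. The list $\mathcal N$ is then fixed and has at most $e^{\theta^{-3}}$ points. Fix $a\in\mathcal N$, and write
\[
Q=Q_{i,a},\qquad \rho=dQ/dP_i,\qquad w=w_{i,a},\qquad U(\xi)=V_{i+1}(\omega\oplus\xi)-F_i(\omega,a).
\]
For a centre $c_{i,l}$ within distance $\lambda_i$ of $a$, we have $\rho\le m\,dQ/dQ_{i,c_{i,l}}$. Under $Q$, the logarithm of $dQ/dQ_{i,c_{i,l}}$ is normal with mean $\sigma^2/2$ and variance $\sigma^2$, for some $\sigma\le s_i$. Hence $Q(\rho>M_i)\le\theta^2$.

Under $Q$ the variable $U$ is centred, and Gaussian concentration gives $\int|U|^ldQ\le2^{l-1}l!$ for $l\ge2$. It follows that
\[
\int w\,dP_i\ge1-\theta^2,\qquad\Big|\int wU\,dP_i\Big|\le\int_{\rho>M_i}|U|\,dQ\le2\theta .
\]
Since $w^l\le M_i^{l-1}\rho$, the $l$-th absolute moments of $w$ and $wU$ under $P_i$ are at most $\frac12l!\,(4M_i)(2M_i)^{l-2}$. Also $K_i\ge\theta^{-6}M_i$. By Bernstein's inequality, both sample averages are within $\theta$ of their means, except with probability $4e^{-\theta^{-4}/12}$. In that case
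\begin{equation}\label{is}
\bigg|\frac{\sum_jw(\xi_j)V_{i+1}(\omega\oplus\xi_j)}{\sum_jw(\xi_j)}-F_i(\omega,a)\bigg|\le\frac{3\theta}{1-\theta-\theta^2}\le5\theta .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{small}, the probability that \eqref{round} or \eqref{is} fails anywhere in the tree is at most
\[
e^{1/\theta+\theta^{-3}}\big(2\cdot2^{-\theta^{-6}/2}+4e^{-\theta^{-4}/12}\big).
\]
This is less than $1/6$ for small $c_0$. Suppose that neither fails. The function $\widehat F$ takes convex combinations of the $v_j$. So by \eqref{nonexp}, the error of a call at level $i$ exceeds the largest error of its children by at most $5\theta+8\kappa\theta\delta_i$. Therefore
\[
|\widehat V_0-V_0|\le\theta(5k+8\kappa)\le8c_0/\Lambda\le\eps .\qedhere
\]
\end{proof}

\begin{rem}[Function values only]\label{rem:values}
Keep $T=L=1$. Let $G_j$ be independent standard normal vectors, let $\sigma=\eps/(k\sqrt d)$, and put $h=\sigma\sum_{j<k}G_j\psi_j$. The payoff $\tilde g(\omega)=\E g(\omega+h)$ is $1$-Lipschitz and within $\eps$ of $g$. Moreover
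\[
\nabla_i\tilde g(\omega)=\E\big[\sigma^{-1}(g(\omega+h)-g(\omega))G_i\big],
\]
and the vector in brackets has second moment at most $3k^2d^2$. Take coordinatewise medians of sample means and project on the unit ball. With $(d/\theta)^C$ values of $g$, this estimates the gradient within $\theta/2$, with failure probability at most $e^{-2/\theta}$.

Run Algorithm \ref{alg1} for $\tilde g$ with these estimates, and with $g$ at the leaves. When all estimates are accurate, the true gradients satisfy $|q_j\cdot(a-\pi(a))|\le2\kappa\theta$. This is all that Step 2 uses. Thus $(d\Lambda)^CN$ function values give $V_0$ within $3\eps$ with probability at least $2/3$.
\end{rem}

\subsection{Markovian case}

\begin{proof}[Proof of Proposition \ref{prop:seg}(a)]
The first part of the argument holds for any payoff in $(\NM)$ and any nonincreasing sequence $\delta_i$. Use measurable near-maximizers in \eqref{HC} as a feedback control in \eqref{control}. This gives $V_0\le Y_0$.

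For the other direction, let $\alpha$ be optimal in \eqref{control}, and work under $\PP^\alpha$ with its Brownian motion $B$. We execute $\alpha$ one segment late. Put $\bar\alpha_0=a^\circ$ and $\beta_0=0$, and for $i\ge1$ put
\[
\bar\alpha_i=\frac1{\delta_{i-1}}\int_{u_{i-1}}^{u_i}\alpha_s\,ds,\qquad\beta_i=\Big(\frac{\delta_{i-1}}{\delta_i}-1\Big)(\bar\alpha_i-a^\circ).
\]
Let $X_0=0$ and $dX=(\bar\alpha_i+\beta_i)\,dt+dB$ on segment $i$. The extra drift $\beta$ lets $X$ catch up with $W$ as the segments shrink. Indeed,
\begin{equation}\label{lag}
|X_T-W_T|=\Big|\int_{u_{k-1}}^T(\alpha_s-a^\circ)\,ds\Big|\le2\kappa\delta_{k-1}.
\end{equation}
Write $\ell_i=\delta_if^*(\bar\alpha_i)\ge0$ and $U_i=V_i(X)$, and let $\E_i$ denote conditioning on the history up to $u_i$. Jensen's inequality and \eqref{dp} give
\begin{equation}\label{delay}
\sum_i\ell_i\le\int_0^Tf^*(\alpha_s)\,ds,\qquad\E_iU_{i+1}=F_i(X,\bar\alpha_i+\beta_i),\qquad F_i(X,\bar\alpha_i)\le U_i+\ell_i .
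\end{equation}

Now assume the hypotheses of (a). Then $|V_i|\le1$ by induction. Also $\E\sum_i\ell_i\le2$, because $Y_0\ge-1$. The choice of grid gives $\delta_{k-1}\le3T/k^3$ and
\[
|\beta_i|^2\delta_i\le4\kappa^2\frac{(\delta_{i-1}-\delta_i)^2}{\delta_i}\le\frac{108\kappa^2T}{k^3}\le1\qquad(i\ge1).
\]
Put $\zeta=15\kappa\sqrt T/k\le1$. The density of $Q_{i,\bar\alpha_i}$ with respect to $Q_{i,\bar\alpha_i+\beta_i}$ has variance $e^{|\beta_i|^2\delta_i}-1\le\zeta^2/k$. Let $\sigma_i^2$ be the conditional variance of $U_{i+1}$. By \eqref{delay} and the Cauchy--Schwarz inequality,
\begin{equation}\label{drift}
\E_iU_{i+1}-U_i\le\ell_i+\zeta\sigma_i/\sqrt k .
\end{equation}
Since $0\le1-U_i\le2$, this implies
\[
\E_i(1-U_{i+1})^2\ge(1-U_i)^2+\sigma_i^2-4\big(\ell_i+\zeta\sigma_i/\sqrt k\big).
\]
Sum over $i$, and put $\Sigma^2=\E\sum_i\sigma_i^2$. We get $\Sigma^2\le12+4\Sigma$, so $\Sigma\le6$. Summing \eqref{drift} now gives
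\[
\E\Big[g_0(X_T)-\sum_i\ell_i\Big]\le V_0+6\zeta .
\]
By \eqref{lag} and \eqref{delay}, the left side is at least $Y_0-6L\kappa T/k^3$.
\end{proof}

The next lemma supplies all the lower bounds.

\begin{lem}\label{lem:low}
Let $f:\R^d\to\R$ be convex. Let $a\in\R^d$ and $\lambda>0$, and suppose that $b=\lambda T-2\sqrt T-3\eps/L\ge0$. Let $v$ be a random vector in a bounded set $\mathcal V$, and put $\hat v=v/|v|$. Suppose that for some $\Gamma\ge1$, every $v'\in\mathcal V$ satisfies
\[
|v'|\ge\lambda,\qquad f^*(a+v')\le\frac{\eps}{2T},\qquad\E e^{b\,\hat v\cdot v'}\le\Gamma .
\]
Then $N_d^{\NM}(f,T,\eps)\ge e^{b^2/(2T)}/(30\Gamma)$. If $\eps\le1/3$, the same bound holds for $N_d^{\M}$.
\end{lem}

\begin{proof}
The set
\[
\mathcal C=\big\{x\in\R^d:\ \E e^{b\,\hat v\cdot x/T}\le10\Gamma e^{b^2/(2T)}\big\}
\]
is closed and convex, and contains $0$. Let $\Pi$ be the projection on it. Define
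\[
g_v(\omega)=\min\big\{3\eps,\ L\big(\hat v\cdot\Pi(\omega_T-Ta)-b\big)^+\big\}.
\]
This payoff is $L$-Lipschitz, and it belongs to $(\M)$ if $\eps\le1/3$.

Fix $v'\in\mathcal V$ and use the constant control $a+v'$ in \eqref{control}. Then $x=W_T-Ta$ equals $B_T+Tv'$. Averaged over $B_T$, the expectation in the definition of $\mathcal C$ is at most $\Gamma e^{b^2/(2T)}$. So $x\in\mathcal C$ with probability at least $0.9$. Also $x\cdot v'/|v'|\ge b+3\eps/L$ with probability at least $\Phi(2)>0.97$. Hence the initial value for $g_{v'}$ is at least $0.87\cdot3\eps-\eps/2>2\eps$. For the zero payoff it is $0$.

Run an algorithm on the zero payoff and on $g_v$, with the same internal randomness. The first run is independent of $v$. For any fixed $x\in\mathcal C$, Markov's inequality gives
\[
\PP(\hat v\cdot x\ge b)\le10\Gamma e^{-b^2/(2T)}.
\]
So, except with probability at most $10N\Gamma e^{-b^2/(2T)}$, the payoff $g_v$ vanishes near all $N$ queries of the first run. In that case the runs coincide, and they cannot both be correct. A valid algorithm is correct in both runs with probability at least $1/3$. Hence $10N\Gamma e^{-b^2/(2T)}\ge1/3$.
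\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:M}]
Write $\chi=\chi(f)$, and let $f_d$ be the restriction of $f$ to $\R^d$.

\emph{Upper bound.} Fix $\eta>0$. Choose $j$ and $t$ for which the supremum in \eqref{chi} is at most $\chi+\eta$. Write $a_{>j}$ for the vector $a$ with its first $j$ coordinates set to zero. Testing the definition of $f_d^*(a)$ in the direction $a_{>j}$ gives
\begin{equation}\label{tail}
f_d^*(a)\le t\eta\quad\Longrightarrow\quad|a_{>j}|\le\chi+2\eta .
\end{equation}
Take an $\eta$-net in the first $j$ coordinates. It follows that $\{f_d^*\le t\eta\}$ is covered by $m$ balls of radius $\lambda=\min\{\kappa,\chi+3\eta\}$, where $m$ does not depend on $d$ or $T$.

Use the grid of Proposition \ref{prop:seg}(a) with $k=\lceil360\kappa\sqrt T/\eps\rceil$. Then $|Y_0-V_0|\le\eps/2$ for large $T$. Since $|F_i|\le1$ and $f_d^*(a^\circ)=0$, the values $V_i$ do not change if \eqref{HC} is restricted to the compact convex set
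\[
A_i=\{f_d^*\le2/\delta_i\}.
\]
When $\delta_i\ge2/(t\eta)$ we can take $\lambda_i=\lambda$. On the other segments we take $\lambda_i=\kappa$. Their total length is at most $2k/(t\eta)=O(\sqrt T)$. Proposition \ref{prop:samp}, with accuracy $\eps/2$, gives
\[
\log\sup_dN_d^{\M}(f,T,\eps)\le\tfrac12\lambda^2T+O\big(T^{3/4}\sqrt{\log T}\big).
\]
Let $T\to\infty$ and then $\eta\to0$.

\emph{Lower bound.} At least one query is always needed, so we may assume $\chi>0$. Fix $0<\lambda<\chi$. Take $T$ so large that $b\ge0$ in Lemma \ref{lem:low}, and put $t=\eps/(4\kappa T)$.

By \eqref{chi}, there are $z^j\in\ell^2$ with first $j$ coordinates zero, $|z^j|\le t$ and $f(z^j)\ge t(\chi-1/j)$. Choose $a^j\in\partial f(z^j)$. Then $|a^j|\le\kappa$, and the subgradient inequality gives
\[
a^j\cdot z^j\ge f(z^j),\qquad a^j\cdot z-f(z)\le2\kappa t=\frac{\eps}{2T}\quad\text{for all }z\in\ell^2 .
\]
Pass to a subsequence along which $a^j$ converges weakly to some $a$. Since $a\cdot z^j\to0$, the weakly null sequence $v^j=a^j-a$ satisfies $\liminf|v^j|\ge\chi$.

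For any $n$ we can therefore select $n$ of these vectors with $|v^j|>\lambda$, and with $|v^j\cdot v^l|<\lambda/n$ for $j\ne l$. Project them and $a$ on $\R^d$, with $d$ so large that these strict inequalities persist. After projection, $f_d^*(a+v^j)\le\eps/(2T)$. If $v$ is uniform on the selected vectors, then for large $n$
\[
\E e^{b\,\hat v\cdot v^l}\le n^{-1}e^{2b\kappa}+e^{b/n}\le2 .
\]
Lemma \ref{lem:low} yields $\sup_dN_d^{\M}\ge e^{b^2/(2T)}/60$. Since $b/T\to\lambda$, it remains to let $\lambda\uparrow\chi$.
\end{proof}

\subsection{Non-Markovian case}

\begin{proof}[Proof of Proposition \ref{prop:seg}(b)]
We have already shown that $V_0\le Y_0$. Use the delayed control from the proof of (a), with $\delta_i=\delta=T/k$. Now $\beta_i=0$, so \eqref{delay} gives
\[
\E\Big[g(X)-\int_0^Tf^*(\alpha_s)\,ds\Big]\le V_0 .
\]
For $t\in[u_i,u_{i+1}]$ we have
\[
X_t-W_t=\delta a^\circ-(u_{i+1}-t)\bar\alpha_i-\int_{u_i}^t\alpha_s\,ds .
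\]
Thus $\|X-W\|\le2\kappa\delta$, and $Y_0\le V_0+2L\kappa\delta$.
\end{proof}

For nonconvex drivers we need a vector form of the inequality in \cite{ABPST}.

\begin{lem}\label{lem:doob}
Fix $k$ and $r>0$. There are Borel functions $p_i=p_i(x_0,\dots,x_i)$, bounded on bounded sets, with the following property. Every sequence in $\R^d$ with $x_0=0$ and $|x_{i+1}-x_i|\le r$ satisfies
\[
\max_{i\le k}|x_i|\le\sum_{i<k}p_i\cdot(x_{i+1}-x_i)+2r\sqrt k .
\]
\end{lem}

\begin{proof}
Put $\mu_i=\max_{j\le i}|x_j|$ and $\hat x_i=x_i/|x_i|$, with $\hat x_i=0$ if $x_i=0$. We have $|x_{i+1}|=\mu_{i+1}$ whenever $\mu_{i+1}>\mu_i$. So summation by parts gives
\[
\sum_i\mu_i(|x_{i+1}|-|x_i|)=\mu_k|x_k|-\sum_i\mu_{i+1}(\mu_{i+1}-\mu_i)\le\mu_k|x_k|-\tfrac12\mu_k^2\le|x_k|^2-\tfrac14\mu_k^2 .
\]
Also $|x_{i+1}|-|x_i|\ge\hat x_i\cdot(x_{i+1}-x_i)$ and $|x_k|^2\le2\sum_ix_i\cdot(x_{i+1}-x_i)+kr^2$. With $\nu=2r\sqrt k$, we obtain
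\[
\mu_k^2\le\sum_i(8x_i-4\mu_i\hat x_i)\cdot(x_{i+1}-x_i)+\nu^2 .
\]
Now use $\mu_k\le\nu/2+\mu_k^2/(2\nu)$, and take $p_i=(4x_i-2\mu_i\hat x_i)/\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:seg}(c)]
Let $\delta=T/k$. Put $a(p,q)=(f(p)-f(q))(p-q)/|p-q|^2$ for $p\ne q$, and $a(q,q)=0$. Then $a(p,q)\in\Ball$, and
\begin{equation}\label{secant}
f(p)-p\cdot a(p,q)=f(q)-q\cdot a(p,q).
\end{equation}
Consequently rule \eqref{HG} satisfies, for every $q\in\R^d$,
\begin{equation}\label{sandwich}
\inf_{a\in\Ball}\big\{F(a)+\delta(f(q)-q\cdot a)\big\}\le H_i(F)\le\sup_{a\in\Ball}\big\{F(a)+\delta(f(q)-q\cdot a)\big\}.
\end{equation}

We build an adapted process $X$ on the space carrying $W$, one segment at a time, starting from $X_0=0$. Put $x_i=X_{u_i}-W_{u_i}$ and $q_i=Lp_i(x_0,\dots,x_i)$, where $p_i$ comes from Lemma \ref{lem:doob} with $r=2\kappa\delta$. Fix $\eta>0$. Choose a measurable $a_i\in\Ball$ that attains the supremum in \eqref{sandwich} within $\eta/k$, for $F=F_i(X,\cdot)$ and $q=q_i$. On segment $i$, set
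\[
\alpha_t=a(Z_t,q_i),\qquad dB=dW-\alpha_t\,dt,\qquad dX=dB+a_i\,dt .
\]
Under $\PP^\alpha$ the process $B$ is a Brownian motion. The integral $\int Z\cdot dB$ is a martingale, because $\E^\alpha(\int_0^T|Z|^2dt)^{1/2}<\infty$ by the Cauchy--Schwarz inequality. From \eqref{bsde}, \eqref{secant} and \eqref{sandwich},
\begin{align*}
Y_0&=\E^\alpha\Big[g(W)+\sum_i\int_{u_i}^{u_{i+1}}(f(q_i)-q_i\cdot\alpha_t)\,dt\Big],\\
V_0&\le\E^\alpha\Big[g(X)+\sum_i\delta\,(f(q_i)-q_i\cdot a_i)\Big]+\eta .
\end{align*}
The path $X-W$ is $2\kappa$-Lipschitz, so $\|X-W\|\le\max_i|x_i|+\kappa\delta$. Subtract the two lines and apply Lemma \ref{lem:doob}:
\begin{align*}
V_0-Y_0&\le L\,\E^\alpha\Big[\kappa\delta+\max_i|x_i|-\sum_ip_i\cdot(x_{i+1}-x_i)\Big]+\eta\\
&\le5L\kappa T/\sqrt k+\eta .
\end{align*}
For the reverse inequality, take $q_i=-Lp_i$ and let $a_i$ nearly attain the infimum in \eqref{sandwich}.
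\end{proof}

\begin{lem}\label{lem:sort}
Let $f=\kappa|z|$ and let $g$ be in $(\NM)$. With probability at least $2/3$, Algorithm \ref{alg2} satisfies $|\widehat V_0-Y_0|\le2L\kappa T/k+\eps$.
\end{lem}

\begin{proof}
Again assume $T=L=1$. Write $\delta=1/k$, so that $s=\kappa\sqrt\delta$. Let $G$ be standard normal. For a random variable $U$, let $\phi_U(x)$ be its lower quantile at level $\Phi(x)$. Then $\phi_U(G)$ has the law of $U$. Wang's transform is
\[
\mathcal W(U)=\E\,\phi_U(G+s).
\]
It is monotone and commutes with the addition of constants. Line 4 of Algorithm \ref{alg2} applies it to an empirical distribution. Define $\overline V_k=g$ and $\overline V_i(\omega)=\mathcal W(\overline V_{i+1}(\omega\oplus B))$, where $B$ is a Brownian motion on $[0,\delta]$. These functionals are $1$-Lipschitz.

\emph{Step 1: $|\overline V_0-Y_0|\le2\kappa\delta$.} Let $v$ be $1$-Lipschitz and $U=v(B)$. For every $x$,
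\[
\PP\big(\phi_U(G+s)>x\big)=\Phi\big(\Phi^{-1}(\PP(U>x))+s\big).
\]
By the Neyman--Pearson lemma, this is at least $Q_{i,a}(v>x)$ for every $a\in\Ball$. By \eqref{iso}, it is at most $\PP(\sup_{h\in s\mathcal K}v(B+h)>x)$. Therefore
\begin{equation}\label{wang}
\sup_{a\in\Ball}\int v\,dQ_{i,a}\ \le\ \mathcal W(v(B))\ \le\ \E\sup_{h\in s\mathcal K}v(B+h).
\end{equation}
Let $V_i$ be given by rule \eqref{HC}; here $f^*=0$ on $\Ball$. The left inequality gives $V_0\le\overline V_0$. We claim that
\[
\overline V_i(\omega)\le V_i(\omega')+2\kappa\delta\quad\text{whenever}\quad\|\omega-\omega'\|\le2\kappa\delta\ \text{ and }\ |\omega_{u_i}-\omega'_{u_i}|\le\kappa\delta .
\]
This holds for $i=k$. For the induction step, put $a=(\omega_{u_i}-\omega'_{u_i})/\delta\in\Ball$. Continue $\omega$ by $B+h$ with $h\in s\mathcal K$, and continue $\omega'$ by $(B_t+at)_{t\le\delta}$. At time $u_i+t$ the two paths differ by $(\delta-t)a+h_t$. Since $\|h\|\le\kappa\delta$, they satisfy the hypothesis of the claim at level $i+1$, for every $h$. The right inequality in \eqref{wang} then proves the claim at level $i$.

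Thus $V_0\le\overline V_0\le V_0+2\kappa\delta$. By Proposition \ref{prop:seg}(b), $Y_0$ lies in the same interval.

\emph{Step 2: the empirical transform.} Fix a call, and let $U=\overline V_{i+1}(\omega\oplus B)$. Applying \eqref{iso} to the event $\{U\le\phi_U(x)\}$ shows that $\phi_U$ is $1$-Lipschitz. The exact values at the children have the law of $(\phi_U(G_j))_{j\le K}$, with independent standard normal $G_j$. Put $\widehat G(x)=G_{(\lceil K\Phi(x)\rceil)}$. The empirical transform of these values differs from $\mathcal W(U)$ by at most
\begin{equation}\label{quant}
\E_G\big|\widehat G(G+s)-(G+s)\big| .
\end{equation}

Let $|x|\le s+R$. For small $c_0$ we have $K\Phi(-|x|)\ge c\theta^{-6}/(1+s+R)\ge\theta^{-5}$. Also $\Phi(-|x|+\theta)\ge(1+c\theta)\Phi(-|x|)$ and $\Phi(-|x|-\theta)\le(1-c\theta)\Phi(-|x|)$. The multiplicative Chernoff bound for the tail counts gives
\[
\PP\big(|\widehat G(x)-x|>\theta\big)\le2e^{-c\theta^{-3}} .
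\]
Apply this on a grid of mesh at most $\theta$ in $[-s-R,s+R]$, and use the monotonicity of $\widehat G$. Outside an event of probability at most $e^{-2/\theta}$, we get $|\widehat G(x)-x|\le2\theta$ on the whole interval, and also $\max_j|G_j|\le1/\theta$. Then \eqref{quant} is at most
\[
2\theta+\E\big[(1/\theta+s+|G|)\mathbf 1_{|G|>R}\big]\le C\theta .
\]
By \eqref{small}, this holds for all calls at once with probability at least $2/3$. Line 4 is $1$-Lipschitz for the maximum norm of $(v_j)$. Hence $|\widehat V_0-\overline V_0|\le Ck\theta\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:NM}]
(i) By Proposition \ref{prop:seg}(b) or (c), the choice of $k$ gives $|Y_0-V_0|\le\eps/2$. Apply Proposition \ref{prop:samp} with accuracy $\eps/2$, $m=1$ and $\lambda_i=\kappa$. For $f=\kappa|z|$, apply Lemma \ref{lem:sort} with accuracy $\eps/2$ instead. Algorithm \ref{alg2} makes $K^k=n_0$ queries, so \eqref{cost} holds for it too.

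(ii) In Lemma \ref{lem:low}, take $a=0$ and $\lambda=\kappa$, and let $v$ be uniform on the sphere of radius $\kappa$. A coordinate of $\hat v$ satisfies $\E e^{t\hat v_1}\le e^{t^2/(2d)}$. So we may take $\Gamma=e^{b^2\kappa^2/(2d)}$.

(iii) By homogeneity, $f_d^*$ vanishes on its domain, which is compact and convex. Take this domain for every $A_i$. By \eqref{tail}, it is covered by $m$ balls of radius $\min\{\kappa,\chi(f)+3\eta\}$, with $m$ independent of $d$ and $T$. For $k=\lceil4L\kappa T/\eps_T\rceil$ we have $k\log\Lambda=o(T)$. Propositions \ref{prop:seg}(b) and \ref{prop:samp} give the upper bound. The lower bound in the proof of Theorem \ref{thm:M} applies to $N_d^{\NM}$ with $\eps=\eps_T$, because $\eps_T=o(T)$ still gives $b/T\to\lambda$.
\end{proof}

\section{Conclusion}
For convex drivers, the aim of \cite{FLZ} to cover a long horizon with few segments can be met with $O(\kappa\sqrt T)$ segments, once the Euler rule is replaced. The number of paths is a different matter. Uniformly in the dimension it grows at the exact exponential rate $\chi(f)^2/2$, and no choice of features or network lowers this rate.

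The results have limits. They are worst-case statements for drivers that depend on $z$ alone. For drivers other than $\kappa|z|$, the dimension used in the lower bound may be very large. Algorithm \ref{alg1} is optimal in its number of queries, and we make no such claim for its arithmetic cost. We have not determined the rate at a fixed absolute accuracy, as $T\to\infty$, for path-dependent payoffs or for nonconvex drivers.

\end{document}
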